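# When Is a Reflected Fenchel–Young Set a Residual Ball? Quadratics and Two-Level Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected Fenchel–Young (FY) calibration replaces residual balls with generally nonconvex uncertainty sets whose shape changes with the prediction. However, a change of shape matters only if it changes the worst-case regret of some decision. We determine exactly when a fixed shape suffices. For convex problems with a finite optimal-value function, the reflected sets at each threshold have the same worst-case regret as translates of one set if and only if the problem splits into an unconstrained quadratic program and a linear program over a two-level polytope. We assume neither smoothness of the problem nor convexity of the fixed set. The class includes assignment, selection, and acyclic shortest-path problems. For these, the SPO+ conformal set is equivalent to an ℓ₁ ball centered at twice the prediction, and a polynomial-size linear program replaces the existing vertex-indexed formulations. For linear objectives, we also show that a fixed shape suffices up to a constant factor in the threshold exactly when the feasible set is a polytope.

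## 1 Introduction

Contextual robust optimization surrounds a predicted parameter with an uncertainty set and chooses a decision that performs well throughout it. The simplest conformal constructions translate a fixed ball or ellipsoid to the prediction (Johnstone & Cox, 2021; Sun et al., 2023). Anonymous (2026) instead calibrates a reflected FY score built from the downstream problem, and then minimizes worst-case regret. The resulting set responds to nearby constraints and to changes in curvature. The price of this flexibility is a nonconvex search for worst-case parameters.

For an unconstrained quadratic objective, the reflected set is an ellipsoid of fixed shape. For a linear program, it is a union of polyhedra whose number and shapes vary with the prediction. These descriptions do not settle whether the second set produces a new kind of robust problem, because sets with very different convex hulls can assign the same worst-case regret to every decision.

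We therefore ask for which problems the reflected sets can be replaced by translates of a single set, with no change in any decision's worst-case regret. The set may be chosen freely for each threshold, and its center may be any function of the prediction. We obtain three results.

1. **Reduction to facet scenarios.** On a two-level polytope, the reflected set is equivalent to a norm ball centered at an inflated prediction. One explicit scenario per facet gives the exact robust problem.
2. **Complete classification.** Unconstrained quadratics, two-level polytopes, and their products are the only problems admitting such a replacement. For every other problem, it fails at all sufficiently small thresholds.
3. **Approximate replacement.** For linear objectives, a replacement that loses a constant factor in the threshold exists on every polytope and on no other convex body.

**Related work.** The reflected score of Anonymous (2026) builds on FY losses (Blondel et al., 2020) and extends the SPO+ loss (Elmachtoub & Grigas, 2022). That work identifies the quadratic case, solves a two-asset linear program explicitly, and gives a master–pricing algorithm. Zhao et al. (2026) decompose SPO+ sets into one polyhedron per near-optimal vertex and generate the pieces by local search. Their exact formulation, like that of Anonymous (2026), can have exponentially many blocks. Our formulation has polynomial size on any two-level polytope given by inequalities.

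Becker et al. (2026) study transformations of uncertainty sets that preserve minimax regret, namely passage to the convex hull or its extreme points. The equivalences studied here generally change the convex hull. Mastin et al. (2015) solve randomized minimax-regret problems over listed scenarios by linear programming. Our reduction supplies such a list.

Two-level polytopes are known to characterize exactness of the first theta-body relaxation (Gouveia et al., 2010). They include Birkhoff, order, and stable matching polytopes (Aprile et al., 2018). Our calculation at a zero prediction is the facet formula for Minkowski symmetry (Belloni & Freund, 2008). To our knowledge, neither the reduction for general predictions nor the classification has appeared before.

## 2 From Reflected Sets to Residual Sets

### 2.1 Problem Setup and Preliminaries

We consider $\max_x\{\langle\theta,x\rangle-\Psi(x)\}$, where $\Psi$ is proper, closed, and convex on $\mathbb R^d$. After restricting to its affine hull, the domain $\mathcal X=\operatorname{dom}\Psi$ has nonempty interior. We assume that $A=\Psi^*$ is finite everywhere, as holds when $\mathcal X$ is bounded or $\Psi$ is strongly convex. Regret and worst-case regret are

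$$L(\theta;x)=A(\theta)+\Psi(x)-\langle\theta,x\rangle,\qquad \rho_C(x)=\sup_{\theta\in C}L(\theta;x).$$

We write $I_C$ for the convex indicator of $C$, $\sigma_C$ for its support function, and $w_C(u)=\sigma_C(u)+\sigma_C(-u)$ for its width.

**Reflected sets.** Fix $\lambda>1$ and put $K=\lambda^2/(\lambda-1)$. For a prediction $h$, the reflection, score, and uncertainty set of Anonymous (2026) are

$$r=\frac{\lambda h-\theta}{\lambda-1},\qquad S(\theta,h)=(\lambda-1)\min_{v\in\partial A(\theta)}L(r;v),\qquad U_\eta(h)=\{\theta:S(\theta,h)\le\eta\}.\tag{1}$$

The minimum breaks ties among hindsight optimizers. For $\eta>0$, every other tie-breaking rule gives the same worst-case regret (Lemma 1). For linear objectives and $\lambda=2$, the score is the SPO+ loss.

**Residual representation.** A set $B$ *represents* the threshold $\eta$ if, for every $h\in\mathbb R^d$, there is a center $m\in\mathbb R^d$ such that

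$$\rho_{U_\eta(h)}(x)=\rho_{m+B}(x)\qquad\text{for all }x\in\mathcal X.\tag{2}$$

This covers the sublevel sets of every score of the form $\varphi(\theta-m(h))$. We may take $B$ compact, since finite regret at an interior decision forces boundedness and taking the closure changes nothing.

We compare whole robust objectives because matching only a minimizer would be vacuous. A robust decision is optimal for a single parameter (Anonymous, 2026, Theorem 5), so $B=\{0\}$ would always suffice.

### 2.2 Two-Level Polytopes Need Only One Scenario per Facet

Let $\Psi=I_P$ for a polytope $P$. For each facet $i$, let $g_i$ be the affine function that vanishes on the facet and has range $[0,1]$ on $P$. Set

$$b_i=\nabla g_i,\qquad D=\operatorname{conv}\{b_i\},\qquad W=\{b:w_P(b)\le1\}.$$

Thus $W$ is a norm ball containing $D$. Let $1/\kappa$ be the smallest positive value of $g_i(v)$ over all facets $i$ and vertices $v$. The polytope is *two-level* if $\kappa=1$. Equivalently, for each facet, the vertices outside it lie on one parallel hyperplane.

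**Theorem 1 (Facet scenarios).** *For every polytope $P$, prediction $h$, and threshold $\eta\ge0$,*

$$\rho_{\lambda h+\eta D}\le\rho_{\lambda h+\eta W}\le\rho_{U_\eta(h)}\le\rho_{\lambda h+\kappa\eta D}\quad\text{on }P.\tag{3}$$

*If $P$ is two-level, all four functions equal $\max_iL(\lambda h+\eta b_i;\cdot)$.*

The center is $\lambda h$, and the equivalent ball need not contain the prediction. In the two-level case, Theorem 1 also removes the pricing problem.

**Corollary 1 (Compact robust problem).** *For a two-level polytope, the minimax-regret problem over $U_\eta(h)$ is*

$$\min_{z\in P,\;t}\ \{t:\ t+\langle\lambda h+\eta b_i,z\rangle\ge A(\lambda h+\eta b_i)\ \text{ for every facet }i\}.\tag{4}$$

*For rational data, it is solvable in polynomial time from an inequality description of $P$. If $P=\{z\in[0,1]^N:Hz=q\}$ has integral vertices, then $U_\eta(h)$ has the same worst-case regret as $\{\theta:\|\theta-\lambda h\|_1\le\eta\}$.*

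An assignment problem with $p$ agents thus needs at most $2p^2$ scenarios. The vertex decomposition has $p!$ nonempty pieces once $\eta\ge\lambda w_P(h)$.

## 3 Classification of Residual Representations

### 3.1 When Does a Fixed Shape Suffice?

Quadratics and two-level polytopes satisfy (2) for different reasons. In the first case, the reflected set has a fixed shape. In the second, it deforms in ways that no feasible decision can detect. Our main result shows that there is no third mechanism.

**Theorem 2 (Quadratic–two-level classification).** *For each $\lambda>1$, the following are equivalent.*

*(i) Every threshold $\eta>0$ is representable.*

*(ii) There is a sequence of representable thresholds $\eta_j\downarrow0$.*

*(iii) After an invertible affine change of the decision variable and the addition of an affine function,*

$$\Psi(y,z)=\tfrac12\|y\|_2^2+I_P(z),\qquad(y,z)\in\mathbb R^k\times\mathbb R^n,\tag{5}$$

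*where $P$ is a two-level polytope and either factor may be absent.*

*In the coordinates of (5), a representation is*

$$m=(h_y,\lambda h_z),\qquad B_\eta=\{(\beta,b):\tfrac K2\|\beta\|_2^2+w_P(b)\le\eta\}.\tag{6}$$

In particular, representability does not depend on $\lambda$. It also rules out every constraint on the quadratic variables.

Within the class (5), reflected calibration acts as a rule for choosing the size of a fixed residual set. This rule still has statistical value. The set $m+B_\eta$ lies inside $U_\eta(h)$ and may have much lower coverage, but it inherits the regret guarantee of $U_\eta(h)$ through (2). For example, take $P=[0,1]$, $h=1$, and $\lambda=2$. Every $\theta\in[0,2]$ has score zero, although its distance from the center can be two.

### 3.2 Why There Are No Other Examples

The converse starts by comparing curvature at different decisions. Write $\Delta^2(x;u)=\Psi(x+u)+\Psi(x-u)-2\Psi(x)$.

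**Proposition 1 (Curvature transfer).** *There is $\tau\in(0,1)$, depending only on $\lambda$, with the following property. If $\eta>0$ is representable, $x,x'\in\operatorname{int}\mathcal X$, and $x\pm u\in\mathcal X$, then*

$$\Delta^2(x';u)\le\eta\quad\Longrightarrow\quad\Delta^2(x;\tau u)\le2\eta.$$

This forces $\Psi$ to be affine along a fixed subspace, and smooth and strongly convex across it. We then magnify the curved directions. The limits are products of a quadratic and a slice of $\mathcal X$, and one set represents all of them. Comparing interior points shows that the Hessian is constant. Comparing zero predictions with very large ones shows that the slices are two-level. A half-space calculation excludes any boundary in the curved directions.

### 3.3 Approximate Representation

For linear objectives, relaxing (2) admits exactly the remaining polytopes.

**Proposition 2 (Bounded distortion).** *Let $\Psi=I_P$ for a convex body $P$, and fix $\eta>0$. There exist a compact set $B$ and a constant $\chi\ge1$ such that every $h$ admits a center $m$ with*

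$$\rho_{U_\eta(h)}\le\rho_{m+B}\le\rho_{U_{\chi\eta}(h)}\tag{7}$$

*if and only if $P$ is a polytope. In that case one can take $\chi=\kappa$.*

## 4 Illustrative Examples

The three test problems of Anonymous (2026) fall into different cases.

**Simplex allocation.** The simplex is two-level. With any number of assets, Theorem 1 gives

$$\rho_{U_\eta(h)}(z)=\max_i\Big\{\max\{\lambda\max_jh_j,\ \lambda h_i+\eta\}-\eta z_i\Big\}-\lambda\langle h,z\rangle.$$

The refinement in that experiment is therefore reproduced exactly by minimax regret over the ℓ₁ ball of radius $\eta$ centered at $2h$.

**Constrained portfolio optimization.** A strongly convex quadratic on a capped simplex is not of the form (5). At every sufficiently small threshold, no fixed shape reproduces its reflected sets for all predictions.

**Solar-grid allocation.** On $\{z\in[0,1]^4:\mathbf 1^\top z\ge2\}$, the normalized budget slack takes the values $0,\frac12,1$ at the vertices, so $\kappa=2$. Exact representation for all predictions fails, but (7) holds with $\chi=2$. If the budget must be spent exactly, Corollary 1 applies.

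## 5 Conclusion and Discussion

The dependence of a reflected FY set on the prediction reduces to a translation, as measured by worst-case regret, precisely for products of unconstrained quadratics and two-level polytopes. This class contains several standard predict-then-optimize benchmarks. On these, the robust problem has a compact exact formulation, and any advantage over residual methods comes from the norm, center, radius, or robust criterion. Experiments meant to isolate the value of prediction-dependent shape should use problems outside this class.

Our definition lets only the center vary, and it ranges over all predictions. We leave open the classification when the radius may also depend on the prediction, or when predictions are restricted to a prescribed region.

## A Proofs and Complementary Analysis

Affine changes of the decision variable, addition of affine functions, and positive scaling of $\Psi$ each induce an affine bijection of the parameters. Such a map commutes with reflection and sends translates of one set to translates of one set. Representability is therefore preserved, with thresholds scaled together with $\Psi$.

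### A.1 Basic Properties of Reflected Sets

For $x,x+u\in\mathcal X$,

$$0\le L(\theta;x+u)=L(\theta;x)+\Psi(x+u)-\Psi(x)-\langle\theta,u\rangle.\tag{8}$$

In particular, $L(\cdot;x)$ has bounded sublevel sets when $x$ is interior.

**Lemma 1 (Size and stability).** *Let $\eta>0$ and $\varepsilon=\min\{1/(4\lambda),(\lambda-1)/2\}$.*

*(a) For $x\in\mathcal X$, we have $\rho_{U_\eta(h)}(x)\le\eta+\lambda L(h;x)$.*

*(b) If $L(h\pm\delta;x)\le\eta$ for some $x$, then $h\pm\varepsilon\delta\in U_\eta(h)$.*

*(c) The set $U_\eta(h)$ is compact, and is the closure of the set obtained from any tie-breaking rule. If finite convex functions $A_j$ converge pointwise to $A$, their reflected sets at $(h,\eta)$ converge to $U_\eta(h)$ in Hausdorff distance.*

*Proof.* The function $J(\theta)=A(\theta)+(\lambda-1)A(r)-\lambda A(h)$ is convex and nonnegative, and $J(h)=0$. Expanding gives a form of the three-gap identity of Anonymous (2026):

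$$L(\theta;x)+(\lambda-1)L(r;x)=J(\theta)+\lambda L(h;x).$$

Taking $x=v\in\partial A(\theta)$ shows that the score with selection $v$ is $J(\theta)+\lambda L(h;v)$. Hence $J\le\eta$ on $U_\eta(h)$, and the identity proves (a).

For (b), the convex function $a(t)=L(h+t\delta;x)$ takes values in $[0,\eta]$ on $[-1,1]$. Its subgradients on $[-\frac12,\frac12]$ are therefore bounded by $2\eta$ in absolute value. Put $\varepsilon'=\varepsilon/(\lambda-1)\le\frac12$. For some $p\in\partial a(\varepsilon)$,

$$S(h+\varepsilon\delta,h)=(\lambda-1)\{a(-\varepsilon')-a(\varepsilon)+p(\varepsilon+\varepsilon')\}\le4\lambda\varepsilon\eta\le\eta.$$

The same argument applies to $-\delta$.

For (c), let $h+\delta\in U_\eta(h)$, with $v_1$ attaining the minimum in (1). Take $0\le t<1$ and any $v\in\partial A(h+t\delta)$. Optimality of $v$ and monotonicity of $\partial A$ give

$$L(h;v)\le L(h;v_1)-t\langle\delta,v_1-v\rangle\le L(h;v_1).$$

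Also $J(h+t\delta)\le tJ(h+\delta)$. If $J(h+\delta)>0$, the score at $h+t\delta$ is thus below $\eta$ for every selection. If $J(h+\delta)=0$, then $A$ is affine between $h+\delta$ and its reflection, and that score is zero. In particular, reflected sets are star-shaped about $h$.

Pointwise convergence of finite convex functions is locally uniform. Moreover, subgradients along convergent sequences are bounded and accumulate at subgradients of the limit (Rockafellar, 1970, Theorems 10.8 and 24.5). Apply this to the score $(\lambda-1)\{A(r)-A(\theta)-\langle v,r-\theta\rangle\}$. It shows that limits of points of the approximating sets belong to $U_\eta(h)$. It also shows that each point $h+t\delta$ above eventually belongs to the approximating sets.

Taking $A_j=A$ shows that $U_\eta(h)$ is closed, and (a) shows that it is bounded. The approximating sets are eventually uniformly bounded. Otherwise, being star-shaped, they would have a limit point on a large sphere disjoint from $U_\eta(h)$. These facts prove (c). □

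**Lemma 2 (Support functions).** *Suppose that $C,C'$ are compact and $\rho_C=\rho_{C'}$ on $\mathcal X$. If $x,x-u\in\mathcal X$, then $|\sigma_C(u)-\sigma_{C'}(u)|\le\rho_C(x)$. If $x-tu\in\mathcal X$ for all $t\ge0$, then $\sigma_C(u)=\sigma_{C'}(u)$.*

*Proof.* By (8), the number $\rho_C(x-u)-\Psi(x-u)+\Psi(x)$ lies between $\sigma_C(u)$ and $\sigma_C(u)+\rho_C(x)$. The same number satisfies the corresponding bounds for $C'$. For the second claim, replace $u$ by $tu$ and let $t\to\infty$. □

### A.2 Facet Scenarios and Sufficiency

For a convex body $P$, put $g_b(z)=\langle b,z\rangle-\min_{u\in P}\langle b,u\rangle$. When $\Psi=I_P$, equation (1) becomes

$$S(\lambda h+b,h)=\min\{g_b(v):v\in\partial\sigma_P(\lambda h+b)\}\le w_P(b).\tag{9}$$

If $P$ is a polytope, Farkas' lemma and $\min_Pg_b=0$ give

$$g_b=\sum_i\mu_ig_i,\qquad\mu_i\ge0.\tag{10}$$

Moreover, $0\in D$. Otherwise some direction would increase every $g_i$, and $P$ would be unbounded.

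**Proof of Theorem 1.** The first two inequalities follow from $D\subseteq W$ and (9). For the third, let $\lambda h+b\in U_\eta(h)$. The minimum in (9) is attained at a vertex $v$. Write $g_b$ as in (10), and discard the facets containing $v$:

$$b'=\sum_{i:g_i(v)>0}\mu_ib_i.$$

The retained coefficients sum to at most $\kappa g_b(v)\le\kappa\eta$, so $b'\in\kappa\eta D$. Each discarded facet has $\langle b_i,v-z\rangle=-g_i(z)\le0$. Hence, for every $z\in P$,

$$L(\lambda h+b;z)=\langle\lambda h+b,v-z\rangle\le\langle\lambda h+b',v-z\rangle\le L(\lambda h+b';z).$$

This proves (3). The last assertion follows from convexity of $L$ in the parameter. □

**Proof of Corollary 1.** Theorem 1 gives (4). Given an inequality description, scale each inward normal that is nonconstant on $P$ to have width one. The resulting vectors lie in $W$ and include every $b_i$, so they may replace the $b_i$ in (4). The scalings and right-hand sides are computed by linear programming.

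For the last claim, every normalized facet slack is $z_j$ or $1-z_j$, so $P$ is two-level. Modulo parameters that are constant on $P$, the unit ℓ₁ ball lies between $D$ and $W$. □

**Proof of Theorem 2, sufficiency.** Under (5), both regret and the score are sums over the two factors. The quadratic factor contributes $\frac K2\|\theta_y-h_y\|_2^2$ to the score. Fix $\theta_y$ and apply Theorem 1 with the remaining score budget. Maximizing over $\theta_y$ gives (2) with the choices in (6). Thus (iii) implies (i), which implies (ii). □

### A.3 Curvature Transfer and Tangent Models

**Proof of Proposition 1.** Let $B$ represent $\eta$, and suppose $\Delta^2(x';u)\le\eta$. Use a prediction in $\partial\Psi(x')$. By Lemma 1(a), a translate of $B$ lies in $\{\theta:L(\theta;x')\le\eta\}$. Applying (8) to $\pm u$ gives

$$w_B(u)\le\Delta^2(x';u)+2\eta\le3\eta.$$

Next let $\Sigma=\{\theta:L(\theta;x)\le\eta\}$, and take any two points $h\pm\delta$ of $\Sigma$. Then $L(h;x)\le\eta$. Lemma 1 gives $h\pm\varepsilon\delta\in U_\eta(h)$ and $\rho_{U_\eta(h)}(x)\le(1+\lambda)\eta$. By Lemma 2,

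$$2\varepsilon\langle\delta,u\rangle\le w_B(u)+2(1+\lambda)\eta\le(2\lambda+5)\eta.$$

With $\tau=\varepsilon/(2\lambda+6)$, it follows that $w_\Sigma(u)<\eta/\tau$.

Take $p\in\partial\Psi(x)$ and $q\in\partial\Psi(x+\tau u)$, and set

$$e=L(p;x+\tau u)+L(q;x)=\tau\langle q-p,u\rangle.$$

If $e>\eta$, convexity places both $p$ and $p+(\eta/e)(q-p)$ in $\Sigma$. This gives $w_\Sigma(u)\ge\eta/\tau$, a contradiction. Hence $L(p;x+\tau u)\le\eta$. Adding the same bound for $-u$ completes the proof. □

**Lemma 3 (Splitting).** *Under condition (ii), after an affine normalization,*

$$\Psi(y,z)=\phi(y)+I_{\mathcal X}(y,z),\qquad(y,z)\in\mathbb R^k\times\mathbb R^n.$$

*The set $\mathcal X$ and its projection $Y\subseteq\mathbb R^k$ are closed. The slices $\mathcal X_y=\{z:(y,z)\in\mathcal X\}$ are locally uniformly bounded. The function $\phi$ is strongly convex on $Y$ and has a Lipschitz gradient.*

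*Proof.* Alexandrov's theorem gives a second-order expansion of $\Psi$, with Hessian $Q_x$, at almost every interior point $x$. The matrix $Q_x$ is almost everywhere the density of the absolutely continuous part of the distributional Hessian (Evans & Gariepy, 2015, Chapter 6).

Fix such a point $x'$, a direction $u$, and a number $q>u^\top Q_{x'}u$. With $t_j=\sqrt{\eta_j/q}$, we have $\Delta^2(x';t_ju)\le\eta_j$ for large $j$. On each compact subset of $\operatorname{int}\mathcal X$, Proposition 1 then gives, for large $j$,

$$0\le\frac{\Delta^2(x;\tau t_ju)}{(\tau t_j)^2}\le\frac{2q}{\tau^2}.$$

Letting $j\to\infty$ and then decreasing $q$ yields $0\preceq\nabla^2\Psi\preceq2\tau^{-2}Q_{x'}$ in the sense of distributions. Thus $\nabla\Psi$ is Lipschitz on $\operatorname{int}\mathcal X$. The pointwise limit gives $Q_x\preceq2\tau^{-2}Q_{x'}$ for any two Alexandrov points.

All these Hessians therefore have the same kernel and are uniformly positive definite on its orthogonal complement. Let $z$ parametrize the kernel and $y$ its complement. The gradient $\nabla_z\Psi$ is constant, and we subtract the corresponding linear function. Then $\Psi=\phi(y)$ on $\operatorname{int}\mathcal X$.

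Both $\phi$ and its Lipschitz gradient extend continuously to $\overline Y$. A closed convex function equals its limits along segments from interior points (Rockafellar, 1970, Theorem 7.5). Hence $\Psi=\phi$ on $\overline{\mathcal X}$, and $\mathcal X$ is closed. Finiteness of $A$ makes $\Psi$ coercive, so the part of $\mathcal X$ over any closed ball in $\mathbb R^k$ is compact. This proves the remaining claims. □

Call $y_0\in Y$ *regular* if $P=\mathcal X_{y_0}$ has nonempty interior in $\mathbb R^n$ and $\phi$ has a second-order expansion at $y_0$, relative to $Y$, with a Hessian $Q\succ0$. Almost every interior point of $Y$ is regular. Let $T$ be the closed tangent cone of $Y$ at $y_0$. The *tangent model* at $y_0$ is

$$\Psi_0(y,z)=\psi(y)+I_P(z),\qquad\psi(y)=\tfrac12y^\top Qy+I_T(y).\tag{11}$$

**Lemma 4 (A common representing set).** *Under condition (ii), one compact set $B$ represents threshold one for the tangent models at all regular points.*

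*Proof.* For a regular point $y_0$, define

$$\Psi_j(y,z)=\frac{\Psi(y_0+\sqrt{\eta_j}\,y,z)-\phi(y_0)-\sqrt{\eta_j}\langle\nabla\phi(y_0),y\rangle}{\eta_j}.$$

Take a compact set representing $\eta_j$ for $\Psi$, translated to contain zero. Its image $B_j$ under $(\beta,b)\mapsto(\beta/\sqrt{\eta_j},b/\eta_j)$ represents threshold one for $\Psi_j$. The set $B_j$ does not depend on $y_0$.

We first show that $\Psi_j\to\Psi_0$ on $\operatorname{int}(T\times P)$. For $(y,z)$ in this set, choose $s>0$ and $z'$ with $(y_0+sy,z')\in\mathcal X$. For small $t>0$,

$$(y_0+tsy,z)=t(y_0+sy,z')+(1-t)\Big(y_0,\frac{z-tz'}{1-t}\Big)\in\mathcal X.$$

The expansion of $\phi$ now gives the convergence. It also follows that $\liminf_j\Psi_j^*\ge\Psi_0^*$.

For the reverse inequality, fix $(\beta,b)$. The concave function $y\mapsto\sigma_{\mathcal X_y}(b)$ has an affine majorant on $Y$, and $\Psi_j\ge\frac\mu2\|y\|_2^2$ for a fixed $\mu>0$. The maximizers defining $\Psi_j^*(\beta,b)$ therefore have bounded $y$-components. By Lemma 3, their $z$-components are also bounded and their limit points lie in $T\times P$. The expansion of $\phi$ gives $\limsup_j\Psi_j^*\le\Psi_0^*$.

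Fix a prediction $h$, and let $m_j+B_j$ satisfy (2) for $\Psi_j$. At a fixed interior point of $T\times P$, Lemma 1(a) bounds the worst-case regrets for large $j$. Applying (8) in small coordinate directions then bounds the sets $m_j+B_j$ uniformly. Since $0\in B_j$, both $m_j$ and $B_j$ are bounded.

Pass once to a subsequence along which $B_j\to B$ in Hausdorff distance. For each $(y_0,h)$, pass to a further subsequence along which $m_j$ converges. Lemma 1(c) gives (2) for $\Psi_0$ at interior decisions. Continuity extends it to $T\times P$. □

### A.4 Large Predictions and Two-Level Slices

In a model of the form (11), let $s(\beta)$ be the score of the factor $\psi$ at prediction zero. It is continuous and positively homogeneous of degree two. For an exposed point $v$ of $P$, define

$$G_\eta(y)=\max_{s(\beta)\le\eta}\{\psi^*(\beta)-\langle\beta,y\rangle\},\qquad\gamma_v(z)=\sup_{g_b(v)\le1}\langle b,v-z\rangle.$$

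Then $0\le\gamma_v\le1$ on $P$ and $\gamma_v(v)=0$. At any other exposed point $u$, choosing $-b$ to expose $u$ gives $\gamma_v(u)=1$.

**Lemma 5 (Large predictions).** *Suppose that a model (11) and a compact set $B$ satisfy (7) at $\eta=1$ for every prediction. There is $M<\infty$ such that, for every exposed point $v$ of $P$, some translate $C_v$ of $B$ lies within distance $M$ of the origin and satisfies*

$$\max_{(\beta,b)\in C_v}\{\psi^*(\beta)-\langle\beta,y\rangle+\langle b,v-z\rangle\}\ \ge\ \sup_{0\le\nu\le1}\{G_{1-\nu}(y)+\nu\gamma_v(z)\}\tag{12}$$

*on $T\times P$. Equality holds when $\chi=1$.*

*Proof.* Let $a$ expose $v$. Put $h_t=(0,ta/\lambda)$ and $\ell_t(u)=t\langle a,v-u\rangle$, which is nonnegative on $P$. For $\theta=(\beta,ta+b)$, the quantity $L(\theta;(y,z))-\psi(y)-\ell_t(z)$ equals

$$f_t=\psi^*(\beta)-\langle\beta,y\rangle+\max_{u\in P}\{\langle b,u-z\rangle-\ell_t(u)\}.$$

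By (9), the score of $\theta$ is $s(\beta)+g_b(u)$ for a maximizer $u$. As $t\to\infty$, these maximizers converge to $v$, uniformly for bounded $b$. Hence, uniformly for bounded $(\beta,b)$, the score converges to $s(\beta)+g_b(v)$, and $f_t$ converges to the expression $f$ maximized on the left of (12).

Let $F_t^\eta(y,z)$ be the maximum of $f_t$ over pairs with score at most $\eta$. On these pairs, the last term of $f_t$ is at most $\eta-g_b(z)$. The choice $b=0$ contributes zero to both that term and the score. Therefore

$$G_\eta(y)\le F_t^\eta(y,z)\le G_\eta(y)+\eta,\tag{13}$$

and every maximizing pair has $g_b(z)\le\eta$.

For interior $z$, this bounds $b$ uniformly in $t$, while $s(\beta)\le\eta$ bounds $\beta$. Thus

$$\limsup_{t\to\infty}F_t^1\le\sup\{f:s(\beta)+g_b(v)\le1\}.$$

Conversely, any pair in this supremum, multiplied by a factor in $(0,1)$, has score below one for large $t$. So $F_t^1$ converges to the supremum, which is the right side of (12).

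Let $m_t$ be a center for $h_t$, and put $C^t=m_t+B-(0,ta)$. Then $F_t^1\le\max_{C^t}f_t\le F_t^\chi$. By (13), the middle function is bounded on a fixed ball inside $T\times P$, uniformly in $t$ and $v$. Each $f_t$ is affine in $(y,z)$ with slope $-(\beta,b)$. A maximizing pair at the center of the ball thus gives a subgradient, and so has uniformly bounded norm.

Since $B$ is bounded, all the sets $C^t$ lie in one ball. A subsequential limit $C_v$ satisfies (12) at interior decisions, with equality if $\chi=1$. Both sides are closed convex functions, so limits along segments extend the conclusion to the boundary. □

**Lemma 6 (Two-level slices).** *Suppose that $B$ represents threshold one for a model (11) with $T=\mathbb R^k$ and $n\ge1$. Then $P$ is a two-level polytope containing a ball of radius $1/((n+1)\operatorname{diam}B)$.*

*Proof.* Here $s=K\psi^*$. Hence $G_\eta(0)=\xi\eta$, where $\xi=1/K<1$ if $k\ge1$ and $\xi=0$ if $k=0$. At $y=0$, Lemma 5 gives

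$$\max_{(\beta,b)\in C_v}\{\psi^*(\beta)+\langle b,v-z\rangle\}=\max\{\xi,\gamma_v(z)\}.\tag{14}$$

The left side is $M$-Lipschitz, so distinct exposed points are at distance at least $(1-\xi)/M$. There are therefore finitely many. Exposed points are dense among extreme points by Straszewicz's theorem (Rockafellar, 1970, Theorem 18.6), so $P$ is a polytope.

We identify points of $B$ using a simple fact. If an attained maximum of affine functions is affine on an open set, its slope there is the slope of one of those functions.

At prediction zero, the score is $K\psi^*(\beta)+w_P(b)$, and the regret of $(0,z)$ is $\psi^*(\beta)+w_P(b)-g_b(z)$. Equation (10) gives $w_P(b)\le\sum_i\mu_i$, and hence $g_b(z)\ge w_P(b)\min_ig_i(z)$. Equality is attained by some $b_i$. Thus

$$\rho_{U_1(0)}(0,z)=\max\{\xi,\ 1-\min_ig_i(z)\}.$$

Let $Z$ be the projection onto the $b$-coordinates of a translate of $B$ representing this prediction. The displayed function is at most one, and it equals $1-g_i$ near a relative interior point of facet $i$. Since $\psi^*\ge0$, we obtain

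$$Z\subseteq W,\qquad b_i\in Z\ \text{ for every }i.\tag{15}$$

Now fix a vertex $v$. The projection of $C_v$ is $Z+m$ for some $m$. By (10),

$$\gamma_v(z)=\max\Big\{0,\ \max_{j:g_j(v)>0}\Big(1-\frac{g_j(z)}{g_j(v)}\Big)\Big\}.$$

Reading (14) near each facet $j$ not containing $v$ gives $b_j/g_j(v)\in Z+m$. Put $\ell(z)=\langle m,v-z\rangle$. By (15), each function $f_j=g_j/g_j(v)+\ell$ therefore satisfies

$$\max_Pf_j-\min_Pf_j\le1.\tag{16}$$

Choose a vertex $u$ minimizing $\ell$ among the vertices other than $v$. Choose a facet $j$ containing $u$ but not $v$. If $g_j(v)<1$, a vertex $u'$ with $g_j(u')=1$ differs from $v$, and

$$f_j(u')-f_j(u)\ge1/g_j(v)>1.$$

This contradicts (16), so $g_j(v)=1$.

For $z$ on this facet, (16) gives $1-\ell(z)=f_j(v)-f_j(z)\le1$. On the other hand, $b_j+m\in Z+m$, so (14) gives $1+\ell(z)=\langle b_j+m,v-z\rangle\le1$. Hence $\ell$ vanishes on the facet. It also vanishes at $v$, so $m=0$.

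Now (16) forces $g_i(v)=1$ for every facet $i$ not containing $v$. Since $v$ was arbitrary, $P$ is two-level.

Finally, (15) and $0\in D$ imply $\|b_i\|_2\le\operatorname{diam}B$. The centroid of a convex body in $\mathbb R^n$ lies at least a fraction $1/(n+1)$ of the corresponding width from each supporting hyperplane (Schneider, 2014). Its distance from facet $i$ is thus at least $1/((n+1)\|b_i\|_2)$. □

### A.5 Completion of the Classification

**Proof of Theorem 2, necessity.** Assume (ii), and use the splitting of Lemma 3 and the set $B$ of Lemma 4.

*The Hessian is constant.* At a regular interior point, $T=\mathbb R^k$. The projection of the tangent model's set $U_1(0)$ onto the $\beta$-coordinates is the ellipsoid

$$\{\beta:\tfrac K2\beta^\top Q^{-1}\beta\le1\}.$$

By Lemma 2, this ellipsoid is a translate of the convex hull of the projection of $B$. Since $B$ is common to all regular points, so is $Q$ at interior ones. The gradient of $\phi$ is Lipschitz, so $\phi$ is quadratic. Normalize $\phi(y)=\frac12\|y\|_2^2$. The convex hull of the projection of $B$ is then a ball of radius $R=\sqrt{2/K}$.

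*The curved directions have no boundary.* If $n\ge1$, Lemma 6 places a ball of fixed radius in almost every interior slice. Closedness and local boundedness extend this to every slice. Hence every point of $Y$ is regular, which is also true when $n=0$.

Suppose that $Y\ne\mathbb R^k$. At a boundary point nearest to some interior point, the tangent cone is a half-space. Rotate it to $T=\{y_1\ge0\}$. Direct calculation in the tangent model gives

$$\psi^*(\beta)=\tfrac12(\beta_1)_+^2+\tfrac12\sum_{i\ge2}\beta_i^2,\qquad s(\beta)=\frac{\lambda+1}2(\beta_1)_+^2+\frac{(-\beta_1)_+^2}{2(\lambda-1)}+\frac K2\sum_{i\ge2}\beta_i^2.$$

Choose an exposed point $v$ of the slice, with $v=0$ if $n=0$. Set $z=v$ in the equality (12). This shows that the $\beta$-projection of $C_v$ has the same worst-case regret for $\psi$ as $E=\{\beta:s(\beta)\le1\}$.

The convex hull of that projection is a ball of radius $R$ with some center $p$. By Lemma 2, its support function agrees with that of $E$ at $-e_1$ and at $\pm e_i$ for $i\ge2$. Hence

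$$p_i=0\quad(i\ge2),\qquad R-p_1=\sqrt{2(\lambda-1)}=\lambda R.$$

Thus $p_1<0$, and $\psi^*\le R^2/2=1/K$ throughout the ball. However, $E$ contains $\sqrt{2/(\lambda+1)}\,e_1$, where

$$\psi^*=\frac1{\lambda+1}>\frac1K.$$

The two sets give different worst-case regrets at $y=0$, a contradiction. Therefore $Y=\mathbb R^k$.

*The domain is a cylinder.* For each $b$, the function $F_b(y)=\sigma_{\mathcal X_y}(b)$ is finite and concave on $\mathbb R^k$. The sum $F_b+F_{-b}$ is concave and nonnegative, hence constant. So $F_b$ is affine, say $F_b(y)=F_b(0)+q(b,y)$ with $q(b,\cdot)$ linear.

The function $q(b,y)=\lim_{t\to\infty}F_b(ty)/t$ is sublinear in $b$. So is $q(b,-y)=-q(b,y)$. Thus $q$ is bilinear, and $\mathcal X_y=\mathcal X_0+\Lambda y$ for a matrix $\Lambda$.

Replacing $z$ by $z-\Lambda y$ gives (5) with $P=\mathcal X_0$. If this factor is present, it is two-level by Lemma 6. □

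**Proof of Proposition 2.** For a polytope, apply (3) at thresholds $\eta$ and $\kappa\eta$. This gives (7) with $m=\lambda h$, $B=\kappa\eta D$, and $\chi=\kappa$.

Conversely, scale to $\eta=1$ and apply Lemma 5 with $k=0$. Distinct exposed points $u,v$ satisfy

$$1=\gamma_v(u)\le\sigma_{C_v}(v-u)\le M\|v-u\|_2.$$

There are therefore finitely many exposed points, and Straszewicz's theorem shows that $P$ is a polytope. □
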